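# How Often Must a Decision Be Revised? Convergence to Efficient Solutions in Deterministic Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a deterministic, time-varying infinite horizon problem with finite decision sets and at most $w$ states per period. A planner learns the data one period at a time and keeps a plan for the periods seen so far. Period $K$ is *revised* whenever the first $K$ decisions of this plan change. We ask how many revisions per period are needed, in the worst case, for the plans to converge to an *efficient* solution. For deterministic planners the answer is $w-1$, and the lexicomin selection attains it. For randomized planners, with the data fixed in advance, the answer is $\Theta(\log^2w)$ in expectation. Under bounded costs and Bounded Reachability, we also study planners that need only stay within a constant of the optimal finite horizon cost. The randomized answer then drops to $\Theta(\log w)$, while the deterministic answer remains $w-1$. With any fixed number $r\le w-2$ of revisions, the best deterministic guarantee on the excess cost over the first $N$ horizons is of order $N^{1/(r+1)}$. The results on convergence are applied to equipment replacement.

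## 1. Introduction

An infinite horizon problem with time-varying data can only be read a finite piece at a time. The usual approach is to solve longer and longer truncations and to select solutions that converge. Schochetman and Smith [1998] did this for the average-cost criterion by means of *efficient* solutions, those that reach each of their states at least cost. They proved that efficient solutions exist and are average optimal under Bounded Reachability. They also proved that the lexicographically least, or *lexicomin*, efficient solutions of the truncations converge to an efficient solution. (See Ryan, Bean, and Smith [1992] for the discounted case.)

Convergence says that each decision eventually settles, but it does not tell the planner when. The stopping rule of Schochetman and Smith certifies the first decision when the efficient solution is unique. In general no such certificate is available (see Lortz, Dolinskaya, Ghate, and Smith [2015] on which problems admit one). The planner must then announce decisions that may later be withdrawn. In production planning this is called nervousness, and it is costly in its own right (Blackburn, Kropp, and Millen [1986], Federgruen and Tzur [1994]).

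In this paper we ask how many times a decision must be withdrawn, and whether the lexicomin is the best selection in this respect. The table gives the least number of revisions that can be guaranteed for every period of every problem with at most $w$ states per period. Randomized entries are expectations for data fixed in advance. The second row assumes bounded costs and Bounded Reachability.

| Requirement on the plans | Deterministic | Randomized |
|---|---|---|
| Converge to an efficient solution | $w-1$ | between $\left(\frac1{4\ln2}-o(1)\right)\ln^2w$ and $(1+\ln w)\ln w$ |
| Stay within a constant of the optimal finite horizon cost | $w-1$ | between $\frac12\lfloor\log_2w\rfloor$ and $1+2\log_2w$ |

Thus the lexicomin is optimal among deterministic rules, but randomization improves on it exponentially. Insisting on exact efficiency costs a randomized planner one further logarithm. Our main result is the $\Theta(\log^2w)$ entry.

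The closest earlier work concerns layered graph traversal (Papadimitriou and Yannakakis [1991], Fiat et al. [1998]). For unweighted graphs of width $w$, Bai, Coester, and Cosson [2025] gave an $O(\log^2w)$-competitive randomized algorithm based on entropy maximization. They also recorded a randomized lower bound $\Omega(\log w)$ and the deterministic ratio $2w-1$, of which our elementary bound $w-1$ is the counterpart. In our terms, their theorem bounds the number of revisions *averaged over periods*, which leaves any particular period unprotected. We obtain $O(\log^2w)$ for *every* period by a different, combinatorial algorithm, which implies their competitive bound. We then show that this stronger guarantee is of optimal order.

Several ingredients are borrowed. The harmonic bound for redrawing uniformly among survivors goes back to Borodin, Linial, and Saks [1992]. Recursive lower bounds that repeat a smaller instance on two branches appear in Fiat et al. [1998] and Bubeck, Coester, and Rabani [2023]. The block scheme in Theorem 6.1(a) follows Bentley and Saxe [1980].

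Section 2 defines planners and revisions. Section 3 settles the deterministic case. Section 4 presents the randomized algorithm, and section 5 proves the matching lower bound. Section 6 replaces efficiency by a requirement on cost. Section 7 treats equipment replacement.

## 2. Problem Formulation

We use the model of Schochetman and Smith [1998]. A problem $(P)$ starts in a state $s_0$. In state $s$ at the beginning of period $j\ge1$, a decision $y$ is chosen from a finite nonempty set $Y_j(s)$ of nonnegative integers. It costs $c_j(s,y)$ and leads to the state $f_j(s,y)$. Let $S_j$ be the set of states attainable at the end of period $j$. The problem has *width at most* $w$ if $|S_j|\le w$ for all $j$.

An *$N$-plan* is a feasible sequence $x=(x_1,\dots,x_N)$ of decisions. Its cost is $C_N(x)$, and its *regret* is $C_N(x)-C_N^*$, where $C_N^*$ is the least cost of an $N$-plan. It is *efficient* if no $N$-plan with the same ending state costs less. An *efficient solution* is an infinite feasible sequence all of whose prefixes are efficient.

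**Definition 2.1.** *Problem $(P)$ satisfies Bounded Reachability with constants $(R,B)$ if $|c_j|\le B$ for all $j$ and, for every $K$, each state of $S_{K+R}$ can be reached from each state of $S_K$.*

The original definition asks that, given $s\in S_K$ and states $t_L\in S_L$ for $K\le L\le K+R$, some $t_L$ be reachable from $s$. This holds exactly when some entire $S_L$ in that range is reachable from $s$, and then so is $S_{K+R}$. The two forms are therefore equivalent. Under this condition every efficient solution minimizes $\limsup_N C_N/N$ (Schochetman and Smith [1998, Theorem 4.2]).

**Lemma 2.2.** *Under Bounded Reachability, every efficient plan has regret at most $2RB$. If also $|Y_j(s)|\le m+1$ for all $j$ and $s$, the width is at most $(m+1)^R$.*

*Proof.* Any state of $S_N$ can be reached by changing at most the last $R$ decisions of an optimal $N$-plan. This gives the first claim. It also shows that all of $S_N$ is reached from a single state in at most $R$ decisions, which gives the second. □

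**Definition 2.3.** *A planner produces at each horizon $N$ an $N$-plan $x^N$, using only the data of periods $1,\dots,N$ and, if it is randomized, its own random draws. It is efficient if every $x^N$ is efficient. It is convergent if, almost surely, the $x^N$ converge componentwise to an efficient solution. The number of revisions of period $K$ is*
$$\operatorname{Rev}(K)=\#\{N\ge K:\ (x^{N+1}_1,\dots,x^{N+1}_K)\ne(x^N_1,\dots,x^N_K)\}.$$

The problem is always fixed before the planner's draws are made. We write $\operatorname{Chg}(K)\le\operatorname{Rev}(K)$ for the number of $N\ge K$ with $x_K^{N+1}\ne x_K^N$. An efficient planner with $E\operatorname{Rev}(K)<\infty$ for every $K$ is convergent. We put $H_k=1+\frac12+\dots+\frac1k$, so that $H_k-1\le\ln k$.

Our lower bounds come from the following problems.

**Example 2.4 (Tree problems).** Let $T$ be a rooted tree whose levels are all finite and nonempty. Take $S_j$ to be level $j$, with its nodes numbered from $0$. A decision in period $j$ is the choice of any node of level $j$ as the next state. It costs $0$ if that node is a child of the current state. Otherwise it costs $1$ and is called a *jump*. Bounded Reachability holds with $R=B=1$. The efficient plans are the paths of $T$ from the root, and the regret of a plan is its number of jumps.

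We build trees one level at a time and call the nodes of the current level *lanes*. In each period a lane is *continued* (given one child), *split* (given several), or *killed* (given none). Lanes that are not mentioned are continued. When a construction ends, all lanes are continued forever.

## 3. The Lexicomin Planner

For $s\in S_N$, let $\lambda_N(s)$ be the lexicomin efficient $N$-plan ending in $s$. These plans fit together as follows.

**Lemma 3.1.** *The plans $\lambda_N(s)$, ordered by extension, form a rooted tree $\mathcal T$ with $|S_N|$ nodes at level $N$.*

*Proof.* Suppose the first $K$ decisions of $\lambda_N(s)$ end in state $t$ and differ from $\lambda_K(t)$. Replacing them by $\lambda_K(t)$ either lowers the cost, or preserves it and gives a lexicographically smaller plan. Both are impossible. □

A node of level at most $N$ is *alive at horizon $N$* if it has a descendant at level $N$, itself included. Otherwise it is *dead*, and it stays dead. The *lexicomin planner* takes $x^N$ to be the least node of level $N$.

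**Theorem 3.2.** *The lexicomin planner satisfies $\operatorname{Rev}(K)\le|S_K|-1$ for every $K$.*

*Proof.* For $N\ge K$, the first $K$ decisions of $x^N$ form the least node of level $K$ alive at horizon $N$. This node changes only when it dies. □

A convergent planner may hold inefficient plans along the way. The next lemma shows that this freedom does not help.

**Lemma 3.3.** *Suppose a planner is convergent on all tree problems of width at most $w$, with $E\operatorname{Chg}(K)\le\rho$ for every such problem and every $K$. Then, for each $\eta>0$, some efficient planner has $E\operatorname{Chg}(K)\le\rho+\eta$ for the same problems and all $K$. In the deterministic case the new planner is deterministic and we may take $\eta=0$.*

*Proof.* As a tree $T$ is revealed, we build a slower copy $T'$. Level $i$ of $T$ is copied to level $a_i$ of $T'$, where $a_1=1$. All lanes are then continued up to a level $b_i\ge a_i$, and $a_{i+1}=b_i+1$.

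To choose $b_i$, consider the tree that agrees with $T'$ through level $a_i$ and continues all lanes forever afterward. On this tree the given planner converges almost surely to a path. Hence there is a $b_i$ such that, except with probability $\eta2^{-i}/w$, the first $a_i$ decisions of its plan at horizon $b_i$ form a path. This $b_i$ depends only on the first $i$ levels of $T$. For a deterministic planner it can be chosen so that there is no exception.

The new planner simulates the given one on $T'$ and outputs the corresponding path of $T$ at horizon $i$. From the first exception onward it uses the lexicomin planner. Before an exception, each change of its decision $K$ requires a separate change of decision $a_K$ in $T'$. An exception occurs with probability at most $\eta/w$ and adds at most $w$ changes. □

**Theorem 3.4.** *Every deterministic planner that is convergent on all tree problems of width at most $w$ has $\operatorname{Chg}(K)\ge w-1$ for some such problem and some $K$.*

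*Proof.* By Lemma 3.3 we may assume that the planner is efficient. Split the root into $w$ lanes and then, $w-1$ times, kill the planner's lane. Each kill changes the first decision. □

The obvious way of randomizing the lexicomin gains little.

**Example 3.5.** Order the decisions of each period uniformly at random and use the resulting lexicomin. In each of the periods $1,\dots,w-1$, split a main lane into a side lane and a new main lane. Then kill the side lanes one at a time, oldest first. Each is the planner's lane with probability $\frac12$ when it is killed. Hence $E\operatorname{Rev}(w-1)=(w-1)/2$.

## 4. A Randomized Forward Algorithm

At horizon $N$ the algorithm keeps a chain of *anchors* $u_0,u_1,\dots,u_q$ in $\mathcal T$. Their levels are $0=t_0<t_1<\dots<t_q=N$, and each anchor is a descendant of the one before. The plan is $x^N=u_q$. At horizon $0$ the chain consists of the root.

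**Anchor Algorithm** (passage from horizon $N$ to $N+1$)

(1) Compute level $N+1$ of $\mathcal T$. Let $i$ be the largest index such that $u_i$ is alive at horizon $N+1$.

(2) If $i<q$, discard $u_{i+1},\dots,u_q$. Draw a new $u_{i+1}$ uniformly from the living descendants of $u_i$ at level $t_{i+1}$.

(3) Draw a node uniformly from the level $N+1$ descendants of the last anchor, and append it to the chain.

This planner is efficient, and it needs no knowledge of $w$.

When step 3 is performed at horizon $\tau$ below an anchor $u$, we say that the *run* $(u,\tau)$ starts. Its *base* is $u$, and its *candidates* are the level $\tau$ descendants of $u$. The run lasts until $u$ dies. Throughout this time $u$ remains an anchor, and the next anchor is a candidate, which the run is said to *hold*. A replacement of this candidate in step 2 is a *redraw* by the run. The runs in progress at any horizon are thus $(u_{i-1},t_i)$ for $i=1,\dots,q$.

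**Lemma 4.1.** *Condition on the start of the run $(u,\tau)$. Suppose that $k\ge1$ of its candidates are alive at a horizon $N\ge\tau$. Then the candidate held at horizon $N$ is uniform among these $k$, and the expected number of later redraws by the run is at most $H_k-1$.*

*Proof.* The start of the run is decided by earlier draws, while the sets from which it draws depend only on $\mathcal T$. Let $k_n$ candidates be alive at horizon $n$. The first draw is uniform. Keeping a survivor, and otherwise redrawing uniformly, preserves uniformity. If $k_{n+1}\ge1$, a redraw therefore occurs at horizon $n+1$ with probability
$$\frac{k_n-k_{n+1}}{k_n}\le H_{k_n}-H_{k_{n+1}}.$$
Sum over $n\ge N$. □

Fix $K\ge1$. Call a run $(u,\tau)$ *early* if $\tau\le K$ and $u$ is alive at horizon $K$. Call it *late* if $\tau>K$ and the level of $u$ is less than $K$. Let $p(u,\tau)$ be the probability that the run starts. For an early run, let $k(u,\tau)$ be its number of candidates alive at horizon $K$.

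**Lemma 4.2.**

*(a)* $\displaystyle\sum_{(u,\tau)\text{ early}}p(u,\tau)\ln k(u,\tau)\le\ln|S_K|$.

*(b) The number of late runs that start is at most the number of redraws made by early runs after horizon $K$.*

*Proof.* (a) Let $n(v)$ be the number of level $K$ descendants of $v$. The early runs that start are exactly the runs in progress at horizon $K$. At that horizon,
$$\sum_{i=1}^q\big[\ln n(u_{i-1})-\ln n(u_i)\big]=\ln|S_K|.$$
Taking expectations and using Lemma 4.1, we get
$$\sum_{(u,\tau)\text{ early}}p(u,\tau)\Big[\ln n(u)-\frac1{k(u,\tau)}\sum_v\ln n(v)\Big]=\ln|S_K|,$$
where $v$ ranges over the candidates alive at horizon $K$. Since $\sum_vn(v)=n(u)$, concavity of the logarithm shows that the bracket is at least $\ln k(u,\tau)$.

(b) The base $v$ of a late run $(v,\tau)$ has level less than $K\le\tau-1$. So $v$ is not the plan of horizon $\tau-1$, and it must have been chosen by a redraw at horizon $\tau$. The run making that redraw has candidates of level less than $K$, so it is early. Each redraw starts exactly one run. □

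We can now prove the upper half of the main result.

**Theorem 4.3.** *On every problem of width at most $w$, the Anchor Algorithm is convergent and satisfies*
$$E\operatorname{Rev}(K)\le H_w\ln|S_K|\le(1+\ln w)\ln w,\qquad\forall K=1,2,\dots.$$

*Proof.* Without a redraw, $x^{N+1}$ extends $x^N$. After a redraw by a run with base $u$, both plans extend $u$. Hence each revision of period $K$ requires a redraw, after horizon $K$, by an early or a late run.

By Lemmas 4.1 and 4.2(a), the early runs make at most $\ln|S_K|$ such redraws in expectation. By Lemma 4.2(b), the expected number of late runs is also at most $\ln|S_K|$. Given that it starts, a late run makes at most $H_w-1$ redraws in expectation. The total is at most $H_w\ln|S_K|$. Convergence follows because this is finite for each $K$. □

**Remark 4.4.** Let an agent walk in a tree of width at most $w$ from $x^N$ to $x^{N+1}$, for each $N$. It passes between levels $K-1$ and $K$ exactly $1+2\operatorname{Rev}(K)$ times. Summing over $K$ gives the competitive ratio $1+2H_w\ln w$ for unweighted layered graph traversal, and hence the bound of Bai, Coester, and Cosson [2025]. Here the bound holds for each layer separately, so it also holds for all nonnegative weightings of the layers at once.

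## 5. Optimality of the Algorithm

Suppose that $n$ lanes are killed one at a time in random order, until one is left. A planner that stays among them is forced to move $H_n-1$ times on average. It could instead leave for another branch at the price of one revision, but this also revises the earlier period at which the branches separated. We make leaving unaffordable by repeating the same episode a random number of times below that period. Nesting the device about $\log_2w$ times gives the second logarithm.

**Theorem 5.1.** *Let $d\ge1$ satisfy $d2^d<w$. If a planner is convergent on all tree problems of width at most $w$, then*
$$\sup E\operatorname{Chg}(K)\ \ge\ \frac{\ln2}{4}\,d(d-1),$$
*where the supremum is over these problems and all $K$. With $d$ as large as possible, the right side is $\left(\frac1{4\ln2}-o(1)\right)\ln^2w$ as $w\to\infty$.*

*Proof.* Let $\rho$ be the supremum, which we may assume finite. By Lemma 3.3 it suffices to treat efficient planners. Fix $0<\varepsilon<1$, and put $n_i=2^i$ for $1\le i\le d$ and $n_{d+1}=1$.

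We define random procedures $G_0,\dots,G_d$. Procedure $G_j$ is applied to all current lanes, each of which carries a label in $\{j+1,\dots,d+1\}$. When it ends, a lane with label $i$ has exactly $n_i$ descendants among the lanes.

Procedure $G_0$ splits each lane with label $i$ into $n_i$ lanes.

For $j\ge1$, procedure $G_j$ first splits each lane into two. We call the level so created the *fork level* of this call, and the two subtrees below a lane its *sides*. The procedure then plays *rounds of height $j$*. A round begins with one lane on each side and has three steps.

(1) For each pair of sides, toss a fair coin to declare one side *doomed*. Give its lane the label $j$. Give the other lane the label of the lane that was split.

(2) Apply $G_{j-1}$. Each doomed side now has $2^j$ lanes.

(3) In each of the next $2^j-1$ periods, kill one uniformly chosen lane on each doomed side.

After the round, toss a coin that says *stop* with probability $\varepsilon$. On *stop*, kill the remaining doomed lanes and end the call. Otherwise, reduce each undoomed side to one lane and begin another round.

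Apply $G_d$ to the root, with label $d+1$. The construction ends almost surely. At each call of $G_0$ there are $2^{d-i}$ lanes with label $i$, for each $i\le d$, and one lane with label $d+1$. The width is therefore $d2^d+1\le w$.

Call the outermost call *final*. Recursively, the last round of a final call is final, and the call made in a final round is final. Let $K$ be the level created by the final call of $G_0$. No lane is split after level $K$. For a round $e$, let $Z_e$ be the number of times the planner's lane is killed in step 3. In a final round each such kill changes decision $K$. Hence
$$\operatorname{Chg}(K)\ge\sum_{j=1}^dZ_{e(j)},\tag{5.1}$$
where $e(j)$ is the final round of height $j$. From here on, expectations are over both the tree and the planner.

Fix $j$, and consider a round $e$ of height $j$. Let $I_e=1$ if the planner's node at the fork level changes during the round, and let $I_e=0$ otherwise. Condition on the history $\mathcal F_e$ before the round. With probability $\frac12$, the side on which the planner starts is doomed. So, before each kill of step 3, the planner is on a doomed side with probability at least $\frac12-E[I_e\mid\mathcal F_e]$. If that side has $n$ lanes left, the planner's lane is killed with probability $1/n$. Summing over $n=2,\dots,2^j$ gives
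$$E[Z_e\mid\mathcal F_e]\ge(H_{2^j}-1)\Big(\tfrac12-E[I_e\mid\mathcal F_e]\Big).\tag{5.2}$$

A round of height $j$ is final exactly when the next stopping coins at heights $j,j+1,\dots,d$ all say *stop*. These coins are independent of everything up to the end of the round. For any nonnegative quantities $W_e$ determined by the end of round $e$, we therefore have
$$E\,W_{e(j)}=\varepsilon^{d-j+1}E\sum_eW_e,\tag{5.3}$$
the sum being over all rounds of height $j$. Taking $W_e=1$ shows that their expected number is $\varepsilon^{-(d-j+1)}$.

In the same way, a call of $G_j$ is final with probability $\varepsilon^{d-j}$, independently of everything up to its end. Consequently
$$\varepsilon^{d-j}E\sum_eI_e=E\sum_{e\text{ in the final call of }G_j}I_e\le\rho.\tag{5.4}$$
The inequality holds because, once the tree is fixed, the last sum is at most the number of changes of one fixed decision, namely the one at the fork level of that call.

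Sum (5.2) over the rounds of height $j$ and apply (5.3) and (5.4). This gives
$$E\,Z_{e(j)}\ge(H_{2^j}-1)\Big(\tfrac12-\varepsilon\rho\Big).$$
Since $K$ is determined by the tree, $E\operatorname{Chg}(K)\le\rho$. Thus (5.1) yields
$$\rho\ge\Big(\tfrac12-\varepsilon\rho\Big)\sum_{j=1}^d(H_{2^j}-1).$$
Let $\varepsilon\to0$ and use $H_{2^j}-1\ge(j-1)\ln2$. Finally, the largest admissible $d$ is $(1-o(1))\log_2w$. □

**Remark 5.2.** Theorems 3.4 and 5.1 count changes of a single decision. Postponing the first announcement of that decision saves at most one change, since node $0$ can serve as a placeholder. Discounting saves nothing: if the costs of a tree problem are multiplied by $\alpha^j$, with $0<\alpha<1$, the discounted optimal solutions are exactly the infinite paths. On the other hand, Theorem 5.1 concerns the worst period and makes no claim about the average over periods.

The lower bounds carry over to other classes of problems by coding.

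**Lemma 5.3.** *Suppose each tree $T$ of width at most $w$ is assigned a problem $P(T)$, whose periods are grouped in blocks of length $\ell$. Suppose the first $n$ levels of $T$ determine the data of the first $n$ blocks, and also a rule that reads any decisions in block $n$ as a node of level $n$. Suppose finally that every efficient solution of $P(T)$ is read as a path of $T$. Then the lower bounds of Theorems 3.4 and 5.1 hold for $\operatorname{Rev}$, for planners convergent on all the $P(T)$.*

*Proof.* Read the plan at horizon $n\ell$ as an $n$-plan for $T$. This defines a convergent planner on tree problems. Each change of its decision $K$ requires a separate revision of period $K\ell$. □

We can now express the answer in terms of the reachability constant.

**Corollary 5.4.** *Consider the problems with at most $m+1\ge2$ decisions per state that satisfy Bounded Reachability with constants $(R,1)$. The least worst-case number of revisions per period of a deterministic convergent planner lies between $(m+1)^{\lceil R/2\rceil}-1$ and $(m+1)^R-1$. For randomized convergent planners it is $\Theta(R^2\log^2(m+1))$ in expectation, as $(m+1)^R\to\infty$.*

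*Proof.* The upper bounds follow from Lemma 2.2 and Theorems 3.2 and 4.3.

For the lower bounds, let $\ell=\lceil R/2\rceil$ and $w=(m+1)^\ell$. In each block the decisions spell the number of a node in base $m+1$, and an unused number is read as node $0$. The state consists of the last node spelled and the digits entered since. Completing a block costs $1$ if the node spelled is not a child of the preceding one. All other costs are $0$.

Every state can be reached at cost $0$, so efficient solutions are read as paths. From any state, all nodes of some later level can be reached within $2\ell-1\le R$ periods, so Bounded Reachability holds. Apply Lemma 5.3. □

## 6. Revisions and Value Convergence

By Lemma 2.2, efficient plans have bounded regret under Bounded Reachability, so their average costs are within $O(1/N)$ of $C_N^*/N$. We now drop efficiency and ask only for small regret. The lower bounds in this section are for $\operatorname{Rev}$.

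For deterministic planners there is an abrupt change at $w-1$ revisions. With that many, the lexicomin planner has regret at most $2RB$. With fewer, the regret grows polynomially.

**Theorem 6.1.** *Let $r\ge0$ be an integer.*

*(a) There is a deterministic planner with $\operatorname{Rev}(K)\le r$ for all $K$ whose regret at horizon $N$, under Bounded Reachability, is at most $4(r+2)RB\,N^{1/(r+1)}$.*

*(b) Let $w\ge r+2$, and suppose a deterministic planner has $\operatorname{Rev}(K)\le r$ for all $K$ on all tree problems of width at most $w$. Then, for each integer $g\ge0$, its regret on one of these problems exceeds $g$ at some horizon $N\le2(2g+4)^{r+1}$.*

*Proof.* (a) Divide time into epochs $e=0,1,\dots$ of length $b^{r+1}$, where $b=2^e$. Suppose horizon $N$ is the $n$th period of its epoch, and let $i\le r$ be largest such that $b^i$ divides $n$. Keep the first $N-b^i$ decisions, and choose the last $b^i$ at least cost from the state then reached. A period is revised only at the ends of the blocks of lengths $b,\dots,b^r$ that contain it, hence at most $r$ times.

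The plan is a concatenation of segments, each of least cost from its starting state. A completed epoch $e'$ contributes $2^{e'}$ segments, and the current epoch contributes at most $(r+1)2^e$. Each segment costs at most $2RB$ more than the same periods of an optimal $N$-plan. Indeed, either it is shorter than $R$, or it could have joined that plan after $R$ periods. The regret is thus at most $2RB(r+2)2^e$, and $2^e\le2N^{1/(r+1)}$.

(b) Suppose the regret never exceeds $g$ in the stated range. We construct procedures $F_i$, for $-1\le i\le r$, with the following properties. Procedure $F_i$ uses at most $i+1$ extra lanes and leaves each starting lane with exactly one descendant. When it ends, some period no earlier than its starting horizon has been revised at least $i+1$ times. Since the planner is deterministic, the construction may refer to its plans.

Procedure $F_{-1}$ does nothing. Procedure $F_i$ has $2g+3$ rounds. In round $k$, split one lane into two new nodes, creating a level $t_k$, and apply $F_{i-1}$. Let $z_k$ be the planner's node at level $t_k$ at this moment. Then kill the lane below one of the two new nodes, choosing $z_k$ if it is one of them. In round $k+1$, the lane to be split is the descendant of $z_k$ if there is one, and is arbitrary otherwise.

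After $F_{i-1}$ in round $k$, some period $K_k\ge t_k$ has been revised at least $i$ times. Suppose that no $K_k$ is revised again during $F_i$. Then the plan at the end of $F_i$ passes through every $z_k$.

This plan has a jump in each interval $(t_k,t_{k+2}]$. Otherwise $z_{k+1}$ descends from $z_k$, so it is one of the two new nodes of round $k+1$. It then dies in that round, and $z_{k+2}$ cannot descend from it. Taking $k=1,3,\dots,2g+1$ gives $g+1$ jumps, contrary to assumption. Hence some $K_k$ is revised at least $i+1$ times, as required.

The durations satisfy $D_{-1}=0$ and $D_i=(2g+3)(D_{i-1}+2)$, so $D_r\le2(2g+4)^{r+1}$. Applied to the root, $F_r$ uses at most $r+2$ lanes and forces $r+1$ revisions of one period. This is a contradiction. □

For randomized planners, accepting bounded regret saves exactly one logarithm.

**Theorem 6.2.**

*(a) Given $R$, there is a randomized planner such that, on every problem of width at most $w$ satisfying Bounded Reachability with constants $(R,B)$, the regret never exceeds $4RBw$ and $E\operatorname{Rev}(K)\le1+2\log_2w$ for all $K$.*

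*(b) Suppose that, for some constant $\Delta$, a planner has expected regret at most $\Delta$ at every horizon of every tree problem of width at most $w$. Then $\sup E\operatorname{Rev}(K)\ge\frac12\lfloor\log_2w\rfloor$, over these problems and all $K$.*

*Proof.* (a) Apply the Anchor Algorithm to the tree whose level $n$ is level $nR$ of $\mathcal T$. A run is *open* while it has at least two living candidates, and *closed* afterward. An open run *displays* the first candidate it drew. A closed run displays the one it holds.

At level $n$, define nodes $z_1,\dots,z_n$ as follows. For $t_{i-1}<j\le t_i$, let $z_j$ be the level $j$ ancestor of the candidate displayed by the run $(u_{i-1},t_i)$. Let $z_0$ be the root. For $nR\le N<(n+1)R$, the plan $x^N$ passes through the ending states of $z_1,\dots,z_n$. It joins consecutive ones by the lexicomin least-cost route, which exists by Bounded Reachability. In the remaining periods it takes the least available decision.

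We first bound the regret. The node $z_j$ is a child of $z_{j-1}$ unless $j-1=t_i$ for an open run $(u_{i-1},t_i)$. Each open run has a living candidate other than the one it holds. Choosing a level $n$ descendant of each such candidate gives distinct nodes, all different from $u_q$. So at most $w-1$ runs are open.

Let $V(z)$ be the cost of the node $z$, regarded as a plan. If $z_j$ is a child of $z_{j-1}$, the route between them costs at most $V(z_j)-V(z_{j-1})$. Otherwise it costs at most $RB$, while Lemma 2.2 gives
$$V(z_j)\ge C^*_{(j-1)R}-RB\ge V(z_{j-1})-3RB.$$
The first $nR$ periods therefore cost at most $V(z_n)+4RB(w-1)$, and $V(z_n)\le C^*_{nR}+2RB$. The remaining periods add at most $2RB$ to the regret. The total is at most $4RBw$.

We next count revisions. Let $(\kappa-1)R<K\le\kappa R$. Through horizon $\kappa R$, period $K$ is revised at most once. Afterward it is revised only if $(z_1,\dots,z_\kappa)$ changes. Define early and late runs relative to $\kappa$. Such a change requires a redraw by an early run, or the closing of an early or a late run. A redraw by a late run that stays open changes none of these nodes.

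By Lemma 4.2(b), we may charge the closing of each late run to a redraw by an early run. An early run with one living candidate at level $\kappa$ receives no charge. One with $k\ge2$ receives an expected charge of at most
$$1+2(H_k-1)\le2\log_2k.$$
By Lemma 4.2(a), the expected total is at most $2\log_2w$.

(b) Let $d=\lfloor\log_2w\rfloor$ and fix an integer $M\ge1$. Procedure $Q_0$ does nothing. Procedure $Q_j$ has $M$ rounds. Each round splits every lane into two, applies $Q_{j-1}$, and then kills one lane of each pair according to a fair coin. Applied to the root, $Q_d$ produces a random tree of width $2^d$.

Independently of everything else, choose a round of $Q_d$ uniformly, then a round of the call of $Q_{d-1}$ within it, and so on down to $Q_1$. Let $K$ be the level created by the split in the chosen round of $Q_1$.

Consider the chosen round of $Q_j$. Let $t$ be the level of its split, $n$ the horizon just before its kill, and $n'$ the horizon at which this call of $Q_j$ ends. Then $t\le K\le n<n'$. With probability $\frac12$, the level $t$ node of $x^n$ dies in period $n+1$. The plan $x^{n'}$ has at most $\Delta$ jumps in expectation, and the round is uniform among $M$. Hence $x^{n'}$ has a jump in $(t,n+1]$ with probability at most $\Delta/M$.

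If the first event occurs and the second does not, then $x^n$ and $x^{n'}$ differ at level $t$. Period $K$ is then revised between horizons $n$ and $n'$. These intervals do not overlap for different $j$, so $E\operatorname{Rev}(K)\ge d(\frac12-\Delta/M)$. Let $M\to\infty$. □

## 7. Application to Equipment Replacement

Schochetman and Smith [1998, section 8] consider a single machine that, in each period, is either kept or replaced by a new one of at most $m$ types. No machine lasts more than $L$ periods. Purchase prices, operating costs and salvage values are bounded and may vary with time. The state is the type and age of the machine, so the width is at most $mL$. They show that Bounded Reachability holds, and hence that efficient replacement schedules are average optimal.

**Theorem 7.1.** *For equipment replacement, the Anchor Algorithm converges almost surely to an efficient, hence average optimal, schedule, with $E\operatorname{Rev}(K)\le H_{mL}\ln(mL)$ for every $K$. Already for $m=1$, the worst-case number of revisions per period is at least $\lceil L/2\rceil-1$ for every deterministic convergent planner. It is at least $\left(\frac1{4\ln2}-o(1)\right)\ln^2L$ in expectation for every randomized convergent planner.*

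*Proof.* The first claim follows from Theorem 4.3. For the others, let $w=\ell=\lceil L/2\rceil$, and let $T$ be a tree of width at most $w$.

Identify the root with period $0$, in which the original machine is taken to have been bought. Identify node $i$ of level $n\ge1$ with period $(n-1)\ell+i+1$. If period $j\ge1$ is a node, let $\pi(j)$ be its parent. Otherwise let $\pi(j)$ be the parent of the first period in its block. In either case
$$1\le j-\pi(j)\le2\ell-1\le L.$$

Let every machine have life $L$, price $1$ and no operating cost. In period $j$, let the salvage value be $1$ for the machine bought in period $\pi(j)$ and $0$ for any other. All costs are then nonnegative. A machine bought in period $j$ can be acquired at total cost $0$, by making the earlier purchases in periods $\pi(j),\pi(\pi(j)),\dots$. Every state can therefore be reached at cost $0$.

It follows that the purchase periods $0=j_0<j_1<\cdots$ of an efficient solution satisfy $\pi(j_{k+1})=j_k$. Every value of $\pi$ is a node, so these periods form a path of $T$. Read a block of decisions as the first node in that block at which a purchase is made, or as node $0$ if there is none. Lemma 5.3 now applies. □

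For a single machine type with life $L$, convergence to an efficient schedule thus takes $\Theta(L)$ revisions per period in the worst case without randomization, and $\Theta(\log^2L)$ in expectation with it.

## References

1. Bai, X., Coester, C., and R. Cosson, *Unweighted Layered Graph Traversal: Passing a Crown via Entropy Maximization*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2025); arXiv:2404.16176.
2. Bentley, J. L. and J. B. Saxe, *Decomposable Searching Problems I: Static-to-Dynamic Transformation*, Journal of Algorithms **1** (1980), 301–358.
3. Blackburn, J. D., Kropp, D. H., and R. A. Millen, *A Comparison of Strategies to Dampen Nervousness in MRP Systems*, Management Science **32** (1986), 413–429.
4. Borodin, A., Linial, N., and M. E. Saks, *An Optimal On-Line Algorithm for Metrical Task System*, Journal of the ACM **39** (1992), 745–763.
5. Bubeck, S., Coester, C., and Y. Rabani, *The Randomized k-Server Conjecture Is False!*, Proceedings of the ACM Symposium on Theory of Computing (2023).
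6. Federgruen, A. and M. Tzur, *Minimal Forecast Horizons and a New Planning Procedure for the General Dynamic Lot Sizing Model: Nervousness Revisited*, Operations Research **42** (1994), 456–468.
7. Fiat, A., Foster, D. P., Karloff, H., Rabani, Y., Ravid, Y., and S. Vishwanathan, *Competitive Algorithms for Layered Graph Traversal*, SIAM Journal on Computing **28** (1998), 447–462.
8. Lortz, T. D., Dolinskaya, I. S., Ghate, A., and R. L. Smith, *Solvability in Infinite Horizon Optimization*, Operations Research Letters **43** (2015), 498–503.
9. Papadimitriou, C. H. and M. Yannakakis, *Shortest Paths Without a Map*, Theoretical Computer Science **84** (1991), 127–150.
10. Ryan, S. M., Bean, J. C., and R. L. Smith, *A Tie-Breaking Rule for Discrete Infinite Horizon Optimization*, Operations Research **40** (1992), S117–S126.
11. Schochetman, I. E. and R. L. Smith, *Existence and Discovery of Average Optimal Solutions in Deterministic Infinite Horizon Optimization*, Mathematics of Operations Research **23** (1998), 416–432. Theorem and section numbers refer to the manuscript of February 25, 1997.
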